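\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cr}{\mathcal{C}_\rho}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A Short Proof of the Safety Guarantee in Multi-Task Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
L\"ubsen and Eichler gave a uniform error bound for multi-task Gaussian processes with an uncertain correlation matrix. We derive it, with the same constants, from the least-squares formula for the posterior variance and the Cauchy--Schwarz inequality. Like the original argument, this derivation takes for granted a Lipschitz constant that is only valid with high probability. A second short argument removes this proviso at no loss in probability, and it dispenses with the moduli of continuity of the posterior. Two examples show that the printed statement needs a restriction on the failure probability and a correction when many tasks are bounded at once. Both are included in our statement.
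\end{abstract}

Safe Bayesian optimization evaluates an unknown function only where a Gaussian process (GP) model certifies that a constraint is met. The certificate is a uniform error bound, which confines the function to a band around the posterior mean. Cheap supplementary tasks, such as simulations, can narrow this band. Their correlation with the primary task has to be learned, however, so the bound must survive an error in the correlation matrix.

For a known kernel and finitely many inputs, Bayesian error bounds follow from a union bound \cite{Srinivas}. They were carried over to compact domains by Lipschitz continuity in \cite{Srinivas,Lederer}. Uncertain lengthscales were treated in \cite{Capone} by comparing posterior means and variances over a confidence set, and \cite{L4DC} adapted this scheme to correlation matrices. L\"ubsen and Eichler \cite[Theorem~12]{LE} then made all constants explicit. Their proof, the only one known to us, constructs an operator between the reproducing kernel Hilbert spaces (RKHSs) of two posterior kernels and expands a norm in these spaces term by term. It also differentiates the posterior variance and imports a variance comparison from \cite{L4DC}.

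We keep the scheme of \cite{Capone} and replace these steps by one classical fact: the posterior standard deviation is the distance from a feature vector to a subspace. The resulting worst-case error bound is reviewed in \cite{Kanagawa}, and related bounds under bounded noise are discussed in \cite{Lahr}. The resulting continuity of the standard deviation appears in \cite[Appendix~G]{Curi}.

Two points are left open by the proof in \cite{LE}. It does not account for the event that the Lipschitz constant fails, and its union bound runs over the grid but not over the tasks. To settle the first point, we transfer regularity from the prior to the prediction error by a Gaussian comparison. This idea was used in \cite{Takeno} for non-adaptive inputs, with a separate failure probability. We combine it with conditioning at the center of a grid cell, a familiar device in the theory of Gaussian extremes \cite{Piterbarg}.

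This paper makes three contributions.
\begin{enumerate}
\item An elementary proof is given of what the argument of \cite{LE} establishes, namely Theorem~\ref{th:main}(i). It uses no result of \cite{LE} or \cite{L4DC}.
\item The probability claimed in \cite{LE} is proved without the Lipschitz proviso, and the discretization term is reduced. This needs two textbook Gaussian inequalities.
\item Examples show that the restrictions in our statement cannot be dropped.
\end{enumerate}

\section{Fundamentals}
Let $\X\subset\R^d$ be compact and $\tau>0$. Fix a finite grid $\I\subset\X$ whose cells $B_c=\{x\in\X:\|x-c\|_p\le\tau\}$, $c\in\I$, cover $\X$. Lipschitz constants refer to $\|\cdot\|_p$ on $\X$ and to $\|\cdot\|_q$ on $\R^u$. Norms without a subscript are Hilbert space norms.

\subsection{Gaussian Processes}
Let $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$ be a kernel with RKHS $\mathcal{H}$ and feature map $\varphi(x)=k(x,\cdot)$. Let $L_k$ be its Lipschitz constant in one argument. For $x\in B_c$,
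\begin{equation}\label{eq:phi}
\|\varphi(x)-\varphi(c)\|^2=k(x,x)-2k(x,c)+k(c,c)\le2\tau L_k .
\end{equation}
For independent standard normal $Z,Z'$ and $b>0$, we write $Q(b)=\PP\{Z>b\}$ and recall that
\begin{equation}\label{eq:tails}
\PP\{Z^2+Z'^2>b^2\}=e^{-b^2/2},\qquad Q(b)\le\frac{e^{-b^2/2}}{b\sqrt{2\pi}} .
\end{equation}
The next two results enter only through Proposition~\ref{prop:cell}.

\emph{Anderson's inequality} \cite{Anderson}. Let $U,V$ be centered Gaussian vectors with $\cov U\preceq\cov V$, and let $S=-S$ be closed and convex. Then $\PP\{U\in S\}\ge\PP\{V\in S\}$.

\emph{Gaussian isoperimetry} \cite{Borell,ST}. Let $G$ be a standard normal vector, and let $A$ be closed with $\PP\{G\in A\}\ge1/2$. Then $\PP\{\dist(G,A)>s\}\le Q(s)$ for all $s\ge0$.

\subsection{Multi-Task Gaussian Processes}
Let $\bm f=(f_1,\dots,f_u)$ be a centered GP with kernel $\Sigma k$, where $\Sigma$ is positive definite with symmetric root $\Sigma^{1/2}$. For a pair $t=(x,i)$ of an input and a task, put $f(t)=f_i(x)$ and
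\[
\Phi_\Sigma(t)=\Sigma^{1/2}e_i\otimes\varphi(x)\in\R^u\otimes\mathcal{H}.
\]
Then $\cov(f(t),f(t'))=\langle\Phi_\Sigma(t),\Phi_\Sigma(t')\rangle$. A $u\times u$ matrix acts on the first factor of $\R^u\otimes\mathcal{H}$, with operator norm equal to its spectral norm.

The data $\D$ consist of pairs $t_j=(x_j,z_j)$ and values $y_j=f(t_j)+\epsilon_j$, $j=1,\dots,N$. The noise is independent and $\mathcal{N}(0,\sigma_n^2)$-distributed with $\sigma_n>0$. Each $t_j$ may depend on earlier observations, since this does not change the likelihood. Let $K$ be the Gram matrix of the $\Phi_\Sigma(t_j)$, let $\kappa(t)=(\langle\Phi_\Sigma(t_j),\Phi_\Sigma(t)\rangle)_j$, and set $R=K+\sigma_n^2I$. Given $\D$ and $\Sigma$, the function $f$ is a GP \cite{RW} with mean
\begin{equation}\label{eq:mean}
\mu^\Sigma(t)=\langle m_\Sigma,\Phi_\Sigma(t)\rangle,\quad
m_\Sigma=\sum\nolimits_j(R^{-1}y)_j\Phi_\Sigma(t_j),
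\end{equation}
and covariance
\begin{equation}\label{eq:cov}
\langle\Phi_\Sigma(t),\Phi_\Sigma(t')\rangle-\kappa(t)^TR^{-1}\kappa(t').
\end{equation}
Its standard deviation $\sigma^\Sigma$ satisfies
\begin{equation}\label{eq:ls}
\sigma^\Sigma(t)^2=\min_{w\in\R^N}\Big\|\Phi_\Sigma(t)-\sum_jw_j\Phi_\Sigma(t_j)\Big\|^2+\sigma_n^2\|w\|^2 .
\end{equation}
Indeed, the objective equals $\|\Phi_\Sigma(t)\|^2-2w^T\kappa(t)+w^TRw$, which is minimal at $w=R^{-1}\kappa(t)$. Thus $\sigma^\Sigma(t)$ is the distance from $(\Phi_\Sigma(t),0)$ to the span of the vectors $(\Phi_\Sigma(t_j),\sigma_ne_j)$ in $(\R^u\otimes\mathcal{H})\oplus\R^N$. We also write $\mu_i^\Sigma(x)$ and $\sigma_i^\Sigma(x)$ for the values at $t=(x,i)$.

\section{Safe Bayesian Optimization}
We first bound a single prediction error on one cell and then turn to several tasks with an uncertain correlation matrix. A reader who wants only the elementary part (i) of Theorem~\ref{th:main} can skip the first subsection.

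\subsection{Single-Task}
In the following proposition, $r$ plays the role of the prediction error and $h$ that of the prior.

\begin{proposition}\label{prop:cell}
Let $r,h$ be centered GPs on $\X$ with continuous paths and covariances, such that $\cov h-\cov r$ is a positive semidefinite kernel. Let $\sigma^2(x)=\var r(x)$, and let $h$ be $\ell$-Lipschitz with probability at least $1/2$. Then, for $c\in\I$ and $b>0$,
\begin{equation}\label{eq:cell1}
\PP\{\exists x\in B_c:|r(x)|>b\sigma(x)+\ell\tau\}\le e^{-b^2/2}.
\end{equation}
If $\omega\ge0$ and $\var(h(x)-h(c))\le\omega^2$ on $B_c$, then also
\begin{equation}\label{eq:cell2}
\PP\{\exists x\in B_c:|r(x)|>b\sigma(x)+\ell\tau+b\omega\}\le3Q(b).
\end{equation}
\end{proposition}

\begin{IEEEproof}
By continuity and monotone convergence, it suffices to consider finitely many points $\xi_1,\dots,\xi_M\in B_c$. A Cholesky factorization represents their joint law with $r(c)$ as
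\[
r(c)=\sigma(c)Z,\qquad r(\xi_j)=a_jZ+\langle v_j,G\rangle ,
\]
where $(Z,G)$ is standard normal in $\R\times\R^M$ and $a_j^2+\|v_j\|^2=\sigma^2(\xi_j)$. Since $Z$ and $G$ are independent,
\begin{equation}\label{eq:order}
\begin{aligned}
\cov(\langle v_j,G\rangle)_j&\preceq\cov(r(\xi_j)-r(c))_j\\
&\preceq\cov(h(\xi_j)-h(c))_j .
\end{aligned}
\end{equation}
The last vector lies in $[-\ell\tau,\ell\tau]^M$ with probability at least $1/2$. By Anderson's inequality, the set $A=\{g:\max_j|\langle v_j,g\rangle|\le\ell\tau\}$ therefore satisfies $\PP\{G\in A\}\ge1/2$. Put $Y=\dist(G,A)$. Comparing $G$ with its nearest point in $A$ gives, for all $j$,
\begin{equation}\label{eq:split}
|r(\xi_j)|-\ell\tau\le|a_j||Z|+\|v_j\|Y\le\sigma(\xi_j)\sqrt{Z^2+Y^2}.
\end{equation}
The variable $Y$ is independent of $Z$, and isoperimetry gives $\PP\{Y>s\}\le Q(s)\le\PP\{|Z'|>s\}$ for $s\ge0$. Hence $\PP\{Z^2+Y^2>b^2\}\le e^{-b^2/2}$ by \eqref{eq:tails}, which proves \eqref{eq:cell1}.

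For \eqref{eq:cell2}, note that $|a_j|\le\sigma(\xi_j)$ and, by \eqref{eq:order}, $\|v_j\|\le\omega$. The middle term of \eqref{eq:split} is thus at most $b\sigma(\xi_j)+b\omega$ unless $|Z|>b$ or $Y>b$.
\end{IEEEproof}

The right side of \eqref{eq:cell1} is what the usual union bound spends on the single point $c$. Here it pays for the whole cell, including a possible failure of the Lipschitz constant. This form of the bound appears to be new.

\subsection{Multi-Task}
The setting and the constants are those of \cite{LE}.

\begin{assum}\label{as:model}
The matrix $\Sigma$ is drawn from a hyper-prior on positive definite matrices with nonnegative entries. Given $\Sigma$, the function $\bm f$ is a centered GP with kernel $\Sigma k$ and continuous paths. For given $\delta,\rho\in(0,1)$, a sample of $\mathcal{GP}(0,k)$ is $L_h$-Lipschitz with probability at least $1-\delta$, and the data-dependent set $\Cr$ satisfies $\PP\{\Sigma\in\Cr\mid\D\}\ge1-\rho$.
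\end{assum}

The differentiability of $k$ required in \cite{LE} serves to provide continuous paths and finite $L_k,L_h$. We make no other use of it.

\begin{definition}\label{def:const}
Let $\Sigma'\in\Cr$ be the matrix used for inference, which may depend on the data. For $\Sigma\in\Cr$, put $L=\Sigma'^{-1/2}\Sigma^{1/2}$ and $\omega_\Sigma=(2\tau L_k\max_i\Sigma_{ii})^{1/2}$. With all suprema taken over $\Sigma\in\Cr$ and assumed finite, set
\begin{align*}
\omega_\mu&=\sup\omega_\Sigma\|m_\Sigma\|, & \omega_\sigma&=\sup\omega_\Sigma,\\
L_f&=\sup\|\Sigma^{1/2}\bm1\|_q\,L_h, & \gamma^2&=\sup\|\Sigma'^{-1}\Sigma\|_2,
\end{align*}
where $\bm1$ is the vector of ones, and
\begin{multline*}
\nu^2=\sup\Big[\|m_{\Sigma'}-Lm_\Sigma\|^2\\
+\frac1{\sigma_n^2}\sum_{j=1}^N\sum_{i=1}^u\big(\mu_i^{\Sigma'}(x_j)-\mu_i^\Sigma(x_j)\big)^2\Big].
\end{multline*}
\end{definition}

The inequality in \cite{LE} is vector valued. We name the set $J$ of tasks for which it is to hold simultaneously.

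\begin{theorem}\label{th:main}
Under Assumption~\ref{as:model}, let
\[
\beta_b=2\log(|\I|/\delta),\qquad\psi=L_f\tau+\omega_\mu+\beta_b^{1/2}\omega_\sigma .
\]
For a nonempty $J\subseteq\{1,\dots,u\}$, consider the bound
\begin{multline}\label{eq:main}
|f_i(x)-\mu_i^{\Sigma'}(x)|\le(\nu+\gamma\beta_b^{1/2})\,\sigma_i^{\Sigma'}(x)+\psi\\
\text{for all }x\in\X,\ i\in J.
\end{multline}
Given $\D$, each of the following conclusions has probability at least $(1-\delta)(1-\rho)$.
\begin{enumerate}
\item[(i)] If $|J|\le2$, then \eqref{eq:main} holds or $\bm f$ is not $L_f$-Lipschitz.
\item[(ii)] If $\delta\le1/2$ and $|J|\le\max\{1,\sqrt{2\pi\beta_b}/3\}$, then \eqref{eq:main} holds.
\item[(iii)] If $\delta\le1/2$ and $J$ is arbitrary, then \eqref{eq:main} holds with $\beta_b$ replaced by $2\log(|J||\I|/\delta)$ and $\psi$ reduced to $L_f\tau$.
\end{enumerate}
\end{theorem}

Part (ii) is the assertion of \cite[Theorem~12]{LE} with its constants and its probability. Section~\ref{sec:examples} shows that this assertion is false if either restriction is omitted. For a single task, (iii) leaves $\beta_b$ unchanged and so sharpens (ii).

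One deterministic lemma deals with the change from $\Sigma$ to $\Sigma'$. A single weight vector controls both the variance and the mean.

\begin{lemma}\label{lem:change}
For every $\Sigma\in\Cr$ and every $t$,
\[
\sigma^\Sigma(t)\le\gamma\sigma^{\Sigma'}(t),\qquad|\mu^{\Sigma'}(t)-\mu^\Sigma(t)|\le\nu\sigma^{\Sigma'}(t).
\]
\end{lemma}

\begin{IEEEproof}
Let $w$ attain the minimum in \eqref{eq:ls} for $\Sigma'$, and put $v=\Phi_{\Sigma'}(t)-\sum_jw_j\Phi_{\Sigma'}(t_j)$. Then
\begin{equation}\label{eq:vw}
\sigma^{\Sigma'}(t)^2=\|v\|^2+\sigma_n^2\|w\|^2 .
\end{equation}
By the definition of $L$, we have $\Phi_\Sigma=L^T\Phi_{\Sigma'}$. Moreover, $\|L\|_2\le\gamma$ because $LL^T$ is similar to $\Sigma'^{-1}\Sigma$, and $\gamma\ge1$ because $\Sigma'\in\Cr$. Inserting the same $w$ into \eqref{eq:ls} for $\Sigma$ yields
\[
\sigma^\Sigma(t)^2\le\|L^Tv\|^2+\sigma_n^2\|w\|^2\le\gamma^2\sigma^{\Sigma'}(t)^2 .
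\]
Next, let $g=\mu^{\Sigma'}-\mu^\Sigma$ and $m=m_{\Sigma'}-Lm_\Sigma$. By \eqref{eq:mean}, $g=\langle m,\Phi_{\Sigma'}(\cdot)\rangle$, and hence $g(t)=\langle m,v\rangle+\sum_jw_jg(t_j)$. The Cauchy--Schwarz inequality and \eqref{eq:vw} give
\[
g(t)^2\le\Big(\|m\|^2+\frac1{\sigma_n^2}\sum_jg(t_j)^2\Big)\sigma^{\Sigma'}(t)^2 ,
\]
and the bracket is at most $\nu^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Condition on $\D$ and on a true matrix $\Sigma\in\Cr$. Then $r_i=f_i-\mu_i^\Sigma$, $i\in J$, are jointly centered GPs with standard deviations $\sigma_i^\Sigma$. Put $b=\beta_b^{1/2}$, using the modified $\beta_b$ and $\psi$ in case (iii). We show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:known}
|r_i(x)|\le b\sigma_i^\Sigma(x)+\psi\quad\text{for all }x\in\X,\ i\in J,
\end{equation}
subject to the Lipschitz proviso in case (i). This suffices, because \eqref{eq:known} and Lemma~\ref{lem:change} imply \eqref{eq:main}, and integrating over $\Sigma\in\Cr$ contributes the factor $1-\rho$.

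(i) Fix $c\in\I$. As $|J|\le2$, we can represent $r_i(c)$, $i\in J$, as $\langle a_i,G\rangle$, where $G$ is standard normal in $\R^2$ and $\|a_i\|=\sigma_i^\Sigma(c)$. By \eqref{eq:tails}, we have $|r_i(c)|\le b\sigma_i^\Sigma(c)$ for all $i\in J$, except with probability at most $e^{-b^2/2}=\delta/|\I|$. With probability at least $1-\delta$, this holds on the whole grid.

For $x\in B_c$, \eqref{eq:phi} gives $\|\Phi_\Sigma(x,i)-\Phi_\Sigma(c,i)\|\le\omega_\Sigma$. From $c$ to $x$, the inner product $\mu_i^\Sigma$ thus changes by at most $\omega_\mu$, and the distance $\sigma_i^\Sigma$ by at most $\omega_\sigma$. If $\bm f$ is $L_f$-Lipschitz, then
\[
|r_i(x)|\le b\sigma_i^\Sigma(c)+L_f\tau+\omega_\mu\le b\sigma_i^\Sigma(x)+\psi .
\]

(ii), (iii) Apply Proposition~\ref{prop:cell} to $r=r_i$ and $h\sim\mathcal{GP}(0,\Sigma_{ii}k)$, with $\ell=\sqrt{\Sigma_{ii}}\,L_h$ and $\omega=\omega_\sigma$. Its hypotheses follow from \eqref{eq:cov}, $\delta\le1/2$ and \eqref{eq:phi}. To check that $\ell\le L_f$, let $\lambda$ be the largest eigenvalue of $\Sigma$. As $\Sigma$ has nonnegative entries, $\lambda$ has a nonnegative eigenvector $a$ with $a^T\bm1=1$, and so
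\[
\sqrt{\Sigma_{ii}}\le\sqrt\lambda=a^T\Sigma^{1/2}\bm1\le\|\Sigma^{1/2}\bm1\|_\infty\le\|\Sigma^{1/2}\bm1\|_q .
\]
Summing \eqref{eq:cell1} over $i\in J$ and $c\in\I$ proves (iii), and with it (ii) for $|J|=1$. In the remaining case of (ii), we sum \eqref{eq:cell2} instead. By \eqref{eq:tails}, the total is $3|J||\I|Q(b)\le3|J|\delta/\sqrt{2\pi\beta_b}\le\delta$.
\end{IEEEproof}

\subsection*{Practical Considerations}
Part (ii) covers two tasks as soon as $|\I|/\delta\ge18$ and $\delta\le1/2$. This includes the choice $u=2$, $\delta=0.05$ of \cite{LE} for every grid.

If only the primary task has to be safe, (iii) with $J=\{1\}$ is preferable. The terms of order $\sqrt\tau$ disappear from $\psi$, and the proof only needs $L_h$ to be valid with probability $1/2$. When the matrices in $\Cr$ have unit diagonal, we have $\ell=L_h$, so the discretization term can be taken as $L_h\tau$ regardless of the data.

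\section{Evaluation on Two Examples}\label{sec:examples}
Both examples satisfy the hypotheses of \cite{LE}. The hyper-prior is concentrated at the identity and $\Cr=\{I\}$, so $\nu=0$, $\gamma=1$, and $\rho$ may be arbitrarily small. The domain is the unit disc in $\R^2$, with $p=2$, $\tau=1$ and $\I=\{0\}$. Hence $b=\beta_b^{1/2}$ satisfies $\delta=e^{-b^2/2}$.

\subsubsection*{Many Tasks}
Let $k\equiv1$. The samples are constant, so $L_k=L_h=\psi=0$. The normalized errors of the tasks are independent standard normal variables. Therefore \eqref{eq:main} holds for all $u$ tasks with probability exactly $(1-2Q(b))^u$, which tends to zero as $u\to\infty$. A simultaneous bound for arbitrarily many tasks thus requires $\beta_b$ to depend on their number, as in (iii).

For $u=3$ and $\delta=1/2$, this probability is below $0.45$, so (i) does not extend to three tasks. As $\delta\to0$, it drops below $1-\delta$ at $u\sim\delta/(2Q(b))\sim\sqrt{2\pi\beta_b}/2$. The range of $|J|$ in (ii) is therefore asymptotically optimal up to a factor $3/2$.

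\subsubsection*{Large Failure Probability}
Let $u=1$, $N=0$ and $k(x,x')=1+x^Tx'$. Then $f(x)=Z_0+\langle(Z_1,Z_2),x\rangle$ with independent standard normal coefficients. By \eqref{eq:tails}, $L_f=L_h=b$ is admissible. Furthermore, $L_k=1$, $\omega_\mu=0$, $\omega_\sigma=\sqrt2$ and $\sigma(x)\le\sqrt2$. The bound \eqref{eq:main} forces $|f|\le4b$ on the disc, and hence $|Z_0|,|Z_1|,|Z_2|\le4b$. As $\delta\to1$, this event has probability $O(b^3)$, whereas $1-\delta\sim b^2/2$.

Some upper limit on $\delta$ is thus necessary once the Lipschitz proviso is removed. We do not claim that $1/2$ is the largest possible one.

\section{Conclusion and Outlook}
The robust scaling factor of \cite{LE} follows from the least-squares formula \eqref{eq:ls}, which yields the variance comparison, the mean comparison and the continuity of the standard deviation. Bounding the prediction error cell by cell then absorbs the failure probability of the Lipschitz constant and reduces the discretization term to $L_f\tau$.

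Proposition~\ref{prop:cell} makes no use of the separable form of the kernel, and Lemma~\ref{lem:change} uses it only through the relation $\Phi_\Sigma=L^T\Phi_{\Sigma'}$. Other kernel families whose feature maps are related by a bounded operator are therefore a natural next application.

\end{document}
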